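# When Sinkhorn crosses the cut locus: A Topological Obstruction to Smoothness of the Riemannian Entropic Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic regularization makes Euclidean optimal transport smooth. We ask whether the Riemannian entropic map keeps this property on a closed manifold, and answer the question for surfaces. On every closed surface other than the sphere, the projective plane and the torus, the map is never $C^2$. This holds for every smooth metric, every regularization strength and every pair of smooth positive densities, even when the Monge map is the identity. On the three exceptions, constant curvature gives $C^\infty$ maps. We also locate exactly where the entropic potential fails to be $C^3$ on an arbitrary closed surface. The singular set does not depend on the data. It consists of the starting points of four minimizing geodesics with a common endpoint whose initial directions are not an affine image of their terminal directions.

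## 1 Introduction

Transport maps on curved spaces are a growing component of generative models, and they are often computed with entropic regularization. One attraction is speed. Another is smoothness: the Euclidean entropic map between compactly supported measures is real analytic, and derivative bounds for entropic potentials drive much of the statistical theory [2, 3].

Haviv et al. [1] carry the entropic map to a manifold by averaging logarithms and applying the exponential map, and use it to build training targets for flow matching. Their error analysis differentiates the potentials repeatedly, on a strongly convex set where the squared distance is smooth. For data spread over a whole manifold, they observe that the cut locus is a null set. This makes the map well defined, but leaves a basic question open. *If the metric and both densities are smooth, is the Riemannian entropic map smooth?*

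In this work, we show that the topology alone can force a negative answer. As a source point moves, its cut locus changes combinatorial type. Certain changes produce a jump in the third derivative of the potential, and on most surfaces they cannot be avoided.

Two difficulties arise. The cut locus of a smooth metric can have infinitely many branches, and the unknown dual potential might conceivably cancel the jumps. We resolve both with one identity, which writes the fourth derivative as a bounded term plus a nonnegative one.

**Contributions.** **(i)** We determine which closed surfaces admit a $C^2$ entropic map between smooth positive densities. **(ii)** On every closed surface, we prove a one-sided bound on the fourth derivative of the potential and identify its third-order singular set exactly. **(iii)** We prove that every metric on a closed surface other than $\mathbb S^2$, $\mathbb{RP}^2$ and $\mathbb T^2$ has four minimizing geodesics that leave one point and reach another in incompatible cyclic orders.

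## 2 Background and Related Work

### 2.1 Entropic Optimal Transport on Closed Surfaces

Throughout, $\mathcal M$ is a closed connected surface with a $C^\infty$ Riemannian metric and distance $d$. For $\varepsilon>0$ put

$$k(x,y)=e^{-d(x,y)^2/2\varepsilon},\qquad Kb(x)=\int_{\mathcal M}k(x,y)\,b(y)\,d\mathrm{vol}(y).$$

Let $\mu,\nu$ be probability measures with smooth positive densities $\rho_\mu,\rho_\nu$. Their entropic potentials are the continuous solutions of

$$e^{-f_\varepsilon/\varepsilon}=K(\rho_\nu e^{g_\varepsilon/\varepsilon}),\qquad e^{-g_\varepsilon/\varepsilon}=K(\rho_\mu e^{f_\varepsilon/\varepsilon}).\tag{1}$$

They are Lipschitz because $d^2$ is. For any positive continuous weight $b$, define

$$f=-\varepsilon\log Kb,\qquad \pi(y|x)=\frac{k(x,y)b(y)}{Kb(x)},\qquad T_t(x)=\exp_x(-t\nabla f(x)).\tag{2}$$

Then $-\nabla f(x)=\int\log_x(y)\,\pi(y|x)\,d\mathrm{vol}(y)$. The choice $b=\rho_\nu e^{g_\varepsilon/\varepsilon}$ gives $f=f_\varepsilon$, the entropic interpolant $T_{\varepsilon,t}$, and the Riemannian entropic map $T_\varepsilon=T_{\varepsilon,1}$ of [1].

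### 2.2 Quadruples of Minimizing Geodesics

A *segment* is a unit-speed minimizing geodesic. We write $p$ for its initial velocity and $q$ for its terminal velocity. A *quadruple* consists of four distinct segments from a point $x$ to a point $y$. The vectors $q_0,\dots,q_3$ are then distinct points on a unit circle. With $[ijk]_q=\det(q_j-q_i,q_k-q_i)$ in an orthonormal basis, set

$$(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=([123]_q,\,-[023]_q,\,[013]_q,\,-[012]_q).$$

We have $\sum\lambda_i=0$ and $\sum\lambda_iq_i=0$. The signs of the $\lambda_i$ alternate around the circle, so $\prod\lambda_i>0$.

**Definition 2.1.** The *defect* of a quadruple is $\mathbf n=\sum_i\lambda_ip_i\in T_x\mathcal M$, defined up to sign. The quadruple is *crossed* if the cyclic orders of $(p_i)$ and $(q_i)$ are neither equal nor opposite. We write $\mathcal S$ for the set of starting points of quadruples with nonzero defect, and $\mathcal S_\times$ for the set of starting points of crossed quadruples.

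The defect vanishes exactly when an affine map sends each $q_i$ to $p_i$. The two inscribed quadrilaterals then have the same diagonals, so the quadruple is not crossed. Hence $\mathcal S_\times\subset\mathcal S$.

### 2.3 Related Work

**Regularity of transport.** Loeper [5] showed that negative curvature makes the Monge map discontinuous for *some* smooth positive densities. Our obstruction concerns the regularized map and holds for *all* such densities. Entropic transport on manifolds is also studied in [4], with a focus on approximation.

**Integrals across the cut locus.** The closest analytic work concerns the Fréchet function $\int d(x,y)^2d\nu(y)$. Hotz, Le and Wood [6] identify the contribution of the cut locus to its Hessian. Tran [7] studies higher derivatives on round spheres, and [8, 9] treat low-order regularity for general measures. Kitagawa, Mérigot and Thibert [10] prove $C^{2,\alpha}$ regularity for the related functional of semi-discrete transport. Our results concern the next order, namely the continuity of third derivatives. Their boundedness enters only as an intermediate step.

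**Cut loci of surfaces.** We rely on Myers's description of analytic cut loci [12]. Recio-Mitter [11] describes how the cut locus changes with the base point on a flat Klein bottle, the simplest instance of Theorem 3.3. Our count for orientable surfaces is a version of Chapuy's trisection lemma [13], and our differentiation formula adapts the calculus of Whitney forms [14]. We know of no earlier topological obstruction to smoothness of entropic potentials.

## 3 Smoothness of the Riemannian Entropic Map

**Theorem 3.1.** *Let $\varepsilon>0$, and let $\mu,\nu$ have smooth positive densities.*

*(a) Suppose $\mathcal M$ is not diffeomorphic to $\mathbb S^2$, $\mathbb{RP}^2$ or $\mathbb T^2$. Then, whatever the metric, $f_\varepsilon\notin C^3(\mathcal M)$, and $T_{\varepsilon,t}$ is not $C^2$ for any $t\in(0,1]$.*

*(b) If $\mathcal M$ is one of these three surfaces with a metric of constant curvature, then $f_\varepsilon$ and $T_{\varepsilon,t}$ are $C^\infty$.*

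Part (a) has three ingredients: (**C1**) the potential is singular exactly at $\mathcal S$; (**C2**) topology forces $\mathcal S$ to separate the universal cover; (**C3**) the exponential map cannot hide a separating singular set.

### 3.1 The singular set of the potential (C1)

**Theorem 3.2.** *Let $\mathcal M$ be any closed surface, let $b\in C^2(\mathcal M)$ be positive, and define $f,\pi$ by (2).*

*(a) The third derivatives of $f$ are bounded and of bounded variation. Along every smooth curve $\sigma$ on a compact interval, $(f\circ\sigma)''''\ge -C$ as a distribution. The constant is uniform over compact smooth families of curves.*

*(b) Let $\sigma(0)=x$ and $\sigma'(0)=\xi$. Every quadruple from $x$ to a point $y$ gives*

$$(f\circ\sigma)'''(0^+)-(f\circ\sigma)'''(0^-)\ \ge\ d(x,y)\,\pi(y|x)\,\frac{|\langle\mathbf n,\xi\rangle|^3}{\lambda_0\lambda_1\lambda_2\lambda_3}.\tag{3}$$

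*(c) The function $f$ is $C^3$ on an open set $O$ if and only if $O\cap\mathcal S=\emptyset$.*

The proof is in Appendix A. Along the way it yields

$$\|Kb\|_{C^{2,1}}\le C\|b\|_{\mathrm{Lip}}.\tag{4}$$

By (1) and (4), the weight $\rho_\nu e^{g_\varepsilon/\varepsilon}$ is $C^2$, so the theorem applies to $f_\varepsilon$. In particular $T_\varepsilon$ is $C^{1,1}$, and the order of failure in Theorem 3.1(a) is sharp.

### 3.2 Topology forces crossed quadruples (C2)

Tildes denote lifts to the universal cover.

**Theorem 3.3.** *Suppose $\mathcal M$ is not $\mathbb S^2$, $\mathbb{RP}^2$ or $\mathbb T^2$. For every smooth metric, no path component of $\widetilde{\mathcal M}\setminus\widetilde{\mathcal S}_\times$ is dense in $\widetilde{\mathcal M}$. In particular $\mathcal S_\times$ is nonempty, and $\mathcal H^1(\mathcal S_\times)>0$.*

The proof is in Appendix B.

### 3.3 From the potential to the map (C3)

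The map $T_t$ could be smoother than $\nabla f$ where $-t\nabla f$ is a conjugate vector. The next result, proved in Appendix C, limits this effect.

**Proposition 3.4.** *Let $b\in C^2(\mathcal M)$ be positive. If $T_t$ is $C^2$ for some $t\in(0,1]$, then $\widetilde{\mathcal M}\setminus\widetilde{\mathcal S}$ has a dense path component.*

*Proof of Theorem 3.1.* Since $\mathcal S_\times\subset\mathcal S$, part (a) follows from Theorems 3.2(c) and 3.3 and Proposition 3.4.

In part (b) the metric is homogeneous, so Killing fields span every tangent plane. Each Killing field $X$ satisfies $X(Kb)=K(Xb)$. Also $K$ maps $C^0$ to $C^1$, by dominated convergence, because cut loci are null. Hence $K$ maps $C^m$ to $C^{m+1}$ for every $m$, and (1) bootstraps to $C^\infty$. ∎

The proof of (a) uses only that the weight is positive and $C^2$. It therefore also covers every Sinkhorn iterate started from a smooth potential.

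## 4 Results on Specific Geometries

### 4.1 The flat Klein bottle

Take the quotient of $\mathbb R^2$ by $(x_1,x_2)\mapsto(x_1+1,-x_2)$ and $(x_1,x_2)\mapsto(x_1,x_2+1)$. Four segments join $x=(0,0)$ to $y=(\frac12,\frac12)$, with $q=(\pm1,\pm1)/\sqrt2$. Two have $p=q$, and for the other two $p$ is the reflection of $q$ in the first axis. This gives $|\lambda_i|=2$ and $\mathbf n=\pm(0,4\sqrt2)$.

By (3), the third vertical derivative of $f_\varepsilon$ jumps by at least $8\pi(y|x)$ at $x$. This happens even when $\mu=\nu$ is uniform, so that the metric is flat and the Monge map is the identity.

### 4.2 The triaxial ellipsoid

On an ellipsoid with three distinct axes, $\mathcal S$ consists exactly of the four umbilics. The cut locus of any other point is an arc [16], so at most two segments join it to a given point.

From an umbilic, all geodesics minimize up to the opposite umbilic, and only the middle ellipse closes up [17, §3.5]. If all defects vanished, the correspondence $p\mapsto q$ would be affine, hence an isometry of circles. The return map on directions would then be an isometry with a fixed point, so its square would be the identity. Every geodesic through the umbilic would close, a contradiction.

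Thus Theorem 3.1(b) does not survive arbitrarily small perturbations of the round sphere.

### 4.3 Beyond surfaces

Theorem 3.1(a) also holds on a Riemannian product $\mathcal M\times\mathcal N$, with $\mathcal M$ as in (a) and $\mathcal N$ any closed manifold. The kernel factors, so for fixed $x'\in\mathcal N$ we have $f_\varepsilon(\cdot,x')=-\varepsilon\log Kb$ with

$$b(y)=\int_{\mathcal N}k_{\mathcal N}(x',y')\,(\rho_\nu e^{g_\varepsilon/\varepsilon})(y,y')\,d\mathrm{vol}(y').$$

The symmetric formula and (4) bound $g_\varepsilon(\cdot,y')$ in $C^{2,1}$ uniformly in $y'$. So $b$ is positive and $C^2$, and the $\mathcal M$-component of $T_{\varepsilon,t}(\cdot,x')$ is the map $T_t$ for this weight.

## 5 Discussion

Entropic regularization with the geodesic cost can make a smooth transport problem singular, and on most surfaces it always does. This does not conflict with the error bound of [1], which assumes a strongly convex support. It shows that the higher derivative bounds used there do not extend to general closed manifolds.

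The lower bound (3) is weighted by the conditional density at a cut point, so the singularity may be numerically small. We have not classified the metrics on the three exceptional surfaces for which the map is $C^\infty$. In higher dimensions we treat only products, and it is open whether the fundamental group alone can force singularities there.

## Appendix A. The fourth derivative of the potential

We write $-k$ locally as a minimum over a circle, soften the minimum, and differentiate four times.

### A.1 A local generating family

Put $\Phi(r)=-e^{-r^2/2\varepsilon}$, which is increasing for $r>0$.

**Lemma A.1.** *Let $x_0\ne y_0$. There are a neighborhood $X$ of $x_0$, a coordinate ball $Y$ around $y_0$, and a smooth function $h$ on $\mathbb S^1\times X\times Y$ such that, for each $(x,y)\in X\times Y$:*

1. *$\min_\theta h(\theta,x,y)=-k(x,y)$.*
2. *The minimizers correspond bijectively to the segments from $x$ to $y$. At a minimizer, the Riemannian gradient of $h$ in $(x,y)$ is $\Phi'(d(x,y))\,(-p,q)$.*
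3. *The closed curve $\theta\mapsto\partial_yh\in\mathbb R^2$ is regular and embedded, with nonvanishing curvature.*

*Proof.* Let $d_0=d(x_0,y_0)$, and use normal coordinates at $y_0$. For small $r>0$ and unit vectors $\theta$, put

$$z_\theta=\exp_{y_0}(-r\theta),\qquad \psi(\theta,x)=d(x,z_\theta)+r-d_0,\qquad\psi_0=\psi(\cdot,x_0).$$

The function $\psi_0$ is nonnegative and vanishes exactly at the terminal directions of segments from $x_0$ to $y_0$. For those directions, $z_\theta$ is an interior point of a segment, so it is not a cut point of $x_0$. Hence $\psi$ is smooth near $\{\psi_0\le4\delta\}\times\{x_0\}$ for small $\delta\in(0,r)$.

Since $d(x_0,\cdot)$ is Lipschitz and semiconcave near $y_0$, we have $\psi_0''\le C_0r$ on the whole circle, with $C_0$ independent of $r$. Nonnegativity then gives $|\psi_0'|^2\le2C_0r\psi_0$. On the zero set $\psi_0''\ge0$, so after decreasing $\delta$ we have $|\psi_0''|\le2C_0r$ on $\{\psi_0\le4\delta\}$.

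Fix a smooth nondecreasing $\chi$ with $\chi(t)=t$ for $t\le1$ and $\chi$ constant for $t\ge3$. Then $\hat\psi=\delta\chi(\psi/\delta)$ is smooth for $x$ near $x_0$, and the bounds above give $\|\hat\psi(\cdot,x_0)\|_{C^2}\le Cr$. Define

$$h=\Phi\big(d_0-r+\hat\psi(\theta,x)+d(z_\theta,y)\big).$$

At $(x_0,y_0)$ we have $\partial_yh=\Phi'(d_0+\hat\psi)\,\theta$. For small $r$ this curve is $C^2$-close to a circle. So item 3 holds there, and hence nearby.

For $(x,y)$ near $(x_0,y_0)$, every segment from $x$ to $y$ crosses the circle $\{z_\theta\}$. Thus

$$d(x,y)=\min_\theta\,[d_0-r+\psi(\theta,x)+d(z_\theta,y)].$$

By continuity, the minimizers of this expression and of its version with $\hat\psi$ lie in $\{\psi<\delta\}$, where the two agree. This proves item 1. The first variation formula gives the gradient in item 2, and item 3 shows that distinct minimizers give distinct segments. ∎

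### A.2 Alternating functions on the circle

Substitute a smooth curve $x=\sigma(s)$ in $h$, and let $z=(s,y)$ range over a bounded convex domain on whose closure $h$ is smooth. Write $a=\partial_sh$ and $w=\partial_yh$. A subscript $i$ means evaluation at an angle $\theta_i$. Put

$$[ijk]=\det(w_j-w_i,w_k-w_i),\qquad(\ell_0,\ell_1,\ell_2,\ell_3)=([123],-[023],[013],-[012]),$$

$$D=\det(a_i-a_0,\,w_i-w_0)_{i=1,2,3}=-\sum_i\ell_ia_i .$$

As before, $\sum\ell_i=0$ and $\sum\ell_iw_i=0$, and $\prod\ell_i>0$ for distinct angles.

By Hadamard's lemma, a smooth alternating function of $j+1$ angles is locally a smooth multiple of $\Delta_j=\prod_{i<i'}\sin\frac{\theta_{i'}-\theta_i}2$. By item 3 of Lemma A.1, the quotients $(w_1-w_0)/\Delta_1$ and $[012]/\Delta_2$ never vanish, even when angles coincide. For the second quotient, the three cases are these: no three points of the curve are collinear, a tangent line meets the curve only once, and the curvature is nonzero. We draw three consequences.

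* Smooth alternating functions of two and of three angles are $O(|w_1-w_0|)$ and $O(|[012]|)$ respectively.
* We have $D^2\le C\prod\ell_i$, because $|D|\le C|\Delta_3|$ and $\prod\ell_i\asymp\Delta_3^2$.
* The vector $\eta_{01}=-(a_1-a_0)(w_1-w_0)/|w_1-w_0|^2$ extends to a smooth symmetric function of two angles. By Cramer's rule, the solution $\eta_{012}$ of $a_i-a_0+\eta_{012}\cdot(w_i-w_0)=0$ for $i=1,2$ extends to a smooth symmetric function of three angles.

### A.3 Differentiating Gibbs averages

Let $m$ be a finite nonzero measure on $\mathbb S^1$ and let $\tau>0$. For $b$ compactly supported in $Y$, put

$$u_\tau(z)=-\tau\log\int e^{-h(\theta,z)/\tau}dm(\theta),\qquad F_\tau(s)=\int_Yu_\tau(s,y)\,b(y)\,dy.$$

Let $\mathbb E$ denote expectation over independent angles $\theta_0,\theta_1,\dots$, each with law proportional to $e^{-h(\cdot,z)/\tau}m$. All constants below are independent of $m$ and $\tau$, and uniform over compact families of curves.

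**Lemma A.2.** *For $b\in C^2_c(Y)$ we have $|F_\tau'|+|F_\tau''|+|F_\tau'''|\le C\|b\|_{C^1}$, and*

$$F_\tau''''=R_\tau+\mathfrak m_\tau,\qquad|R_\tau|\le C\|b\|_{C^2},\qquad\mathfrak m_\tau(s)=\frac1{4\tau^3}\int_Yb\;\mathbb E\Big[\frac{D^4}{\prod\ell_i}\Big]dy.\tag{5}$$

*The quotient is read as zero when two angles coincide.*

*Proof.* **Step 1: moment bounds.** We have $\nabla^2u_\tau=\mathbb E\nabla^2h-\tau^{-1}\mathrm{Cov}(a,w)$. For a large constant $\Lambda$, the function $\varphi_\tau=\frac\Lambda2|z|^2-u_\tau$ therefore satisfies

$$\nabla^2\varphi_\tau\succeq I+\tau^{-1}\mathrm{Cov}(a,w).$$

Its gradient is uniformly bounded. Since $y\mapsto\partial_y\varphi_\tau$ is injective, $\int_Y\det\partial_y^2\varphi_\tau\,dy\le C$. Expanding determinants gives

$$\mathbb E|w_1-w_0|^2=2\,\mathrm{tr\,Cov}(w),\quad\mathbb E[012]^2=6\det\mathrm{Cov}(w),\quad\mathbb ED^2=24\det\mathrm{Cov}(a,w).$$

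Consequently

$$\int_Y\big(\tau^{-1}\mathbb E|w_1-w_0|^2+\tau^{-2}\mathbb E[012]^2\big)dy\le C,\qquad\tau^{-3}\mathbb ED^2\le24\det\nabla^2\varphi_\tau.\tag{6}$$

**Step 2: a differentiation rule.** A *$j$-cochain* is a differential form $\alpha$ in $z$ that depends smoothly and alternatingly on $\theta_0,\dots,\theta_j$. Set $\Omega_0=1$ and

$$\Omega_j=\bigwedge_{i=1}^jd(h_i-h_0),\qquad W_j(\alpha)=\frac{\mathbb E[\Omega_j\wedge\alpha]}{(j+1)\tau^j},\qquad\delta\alpha=\sum_{i=0}^{j+1}(-1)^i\alpha(\dots,\widehat{\theta_i},\dots).$$

For a form $\beta$ depending on $\theta_0,\dots,\theta_j$, differentiating the Gibbs weights gives

$$d\,\mathbb E\beta=\mathbb E\,d\beta+\tau^{-1}\sum_{i=0}^j\mathbb E[d(h_{j+1}-h_i)\wedge\beta].$$

We have $d(h_{j+1}-h_i)\wedge\Omega_j=(-1)^j\Omega_{j+1}$ for each $i\le j$. Since $\Omega_{j+1}$ is alternating, exchangeability gives

$$\mathbb E[\Omega_{j+1}\wedge\delta\alpha]=(-1)^{j+1}(j+2)\,\mathbb E[\Omega_{j+1}\wedge\alpha(\theta_0,\dots,\theta_j)].$$

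Together these yield

$$dW_j(\alpha)=(-1)^jW_j(d\alpha)-W_{j+1}(\delta\alpha).\tag{7}$$

For $j\le2$ and a $j$-cochain $\alpha$ of degree $2-j$, compactly supported in $y$, let $I_j[\alpha](s)=\int_{\{s\}\times Y}W_j(\alpha)$. Suppose $\alpha$ is a finite sum of fixed smooth cochains multiplied by derivatives of $b$ of order at most $r$. Then Section A.2 and (6) give

$$|I_j[\alpha]|\le C\|b\|_{C^r}.\tag{8}$$

Define $V_0=\partial_s$, $V_1=\partial_s+\eta_{01}\cdot\partial_y$ and $V_2=\partial_s+\eta_{012}\cdot\partial_y$. These are symmetric in the angles, and $\iota_{V_j}\Omega_j=0$. Contracting a 3-form with $V_j$ or with $\partial_s$ gives the same 2-form on a slice. Also $\Omega_3=D\,ds\wedge dy$, where $dy=dy_1\wedge dy_2$. By Cartan's formula, $I_j[\alpha]'=\int\iota_{\partial_s}dW_j(\alpha)$, so (7) becomes

$$\begin{aligned}I_j[\alpha]'&=I_j[\iota_{V_j}d\alpha]+(-1)^jI_{j+1}[\iota_{V_{j+1}}\delta\alpha]\qquad(j=0,1),\\ I_2[\alpha]'&=I_2[\iota_{V_2}d\alpha]-\frac1{4\tau^3}\int_Y\mathbb E[D\,\delta\alpha]\,dy.\end{aligned}\tag{9}$$

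**Step 3: four derivatives.** Start from $F_\tau'=I_0[b\,a_0\,dy]$, and put $X_{01}=(a_1-a_0)\eta_{01}$. By (9),

$$F_\tau''=I_0[b\,\partial_sa_0\,dy]+I_1[b\,\iota_{X_{01}}dy].$$

Next, $F_\tau'''$ is a sum of $I_0$ and $I_1$ terms and the single term $-I_2[bQ]$, where

$$Q=\det(X_{12}-X_{02}+X_{01},\ \eta_{012}).$$

These terms contain at most one derivative of $b$. Finally, $F_\tau''''$ is a sum of $I_0$, $I_1$ and $I_2$ terms with at most two derivatives of $b$, plus

$$\frac1{4\tau^3}\int_Y b\;\mathbb E[D\,\delta Q]\,dy.$$

By (8), it remains to show that $\delta Q=D^3/\prod\ell_i$ for distinct angles.

**Step 4: the sign.** The terms of $\delta Q$ containing $X_{01}$ add up to $\det(X_{01},\eta_{013}-\eta_{012})$. The difference $\eta_{013}-\eta_{012}$ is orthogonal to $w_1-w_0$. So it equals $t(w_1-w_0)^\perp$ for some $t$, where $\perp$ is rotation by $\pi/2$.

Let $r_i=a_i-a_0+\eta_{012}\cdot(w_i-w_0)$. Then $r_0=r_1=r_2=0$, so $\ell_3r_3=\sum\ell_ir_i=-D$. Pairing $\eta_{013}-\eta_{012}$ with $w_3-w_0$ gives $t\ell_2=-r_3$, that is, $t=D/(\ell_2\ell_3)$. The terms containing $X_{01}$ therefore equal

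$$t\,X_{01}\cdot(w_1-w_0)=-\frac{D\,(a_1-a_0)^2}{\ell_2\ell_3}.$$

The other five pairs follow by alternation. Using $\sum\ell_i=0$, we obtain

$$\delta Q=-\frac D{\prod\ell_i}\sum_{i<j}\ell_i\ell_j(a_i-a_j)^2=\frac D{\prod\ell_i}\Big(\sum_i\ell_ia_i\Big)^2=\frac{D^3}{\prod\ell_i}.\qquad∎$$

### A.4 Passing to the minimum

Let $u=\min_\theta h$ and $F(s)=\int_Yu(s,y)b(y)\,dy$.

**Lemma A.3.** *We have $\|F\|_{C^{2,1}}\le C\|b\|_{\mathrm{Lip}}$. If $b\in C_c^2(Y)$ is nonnegative, then:*

1. *$F''''\ge-C\|b\|_{C^2}$, so $F''''$ is a measure.*
2. *Any four distinct minimizers at a point $(0,y_*)$ give $F''''(\{0\})\ge b(y_*)|D|^3/\prod\ell_i$.*
3. *If $D=0$ for all such minimizers and all $y_*$, then $F''''(\{0\})=0$.*

*Proof.* Take $m=\tau\,d\theta+\sum_{i=0}^3\delta_{\theta_i^*}$ for any fixed angles $\theta^*_i$. Then $u_\tau\to u$ uniformly as $\tau\to0$. The first assertion follows from Lemma A.2 and mollification of $b$. Item 1 follows from $\mathfrak m_\tau\ge0$.

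For item 2, let the $\theta_i^*$ be the four minimizers, and assume $D\ne0$. At $z=(0,y_*)+\tau\zeta$, the Gibbs probability of $\theta_i^*$ converges to

$$\omega_i(\zeta)=\frac{e^{-(a_i,w_i)\cdot\zeta}}{\sum_je^{-(a_j,w_j)\cdot\zeta}},$$

because the absolutely continuous part of $m$ has relative weight $O(\tau)$ for fixed $\zeta$. The map $\zeta\mapsto(\omega_1,\omega_2,\omega_3)$ is a diffeomorphism onto the open simplex, with Jacobian $|D|\prod\omega_i$. Hence $\int\prod\omega_i\,d\zeta=1/(6|D|)$.

Let $\chi\ge0$ be a test function with $\chi(0)=1$. Keep only the 24 orderings of the four atoms in (5), and apply Fatou's lemma:

$$\liminf_{\tau\to0}\int\chi\,\mathfrak m_\tau\,ds\ \ge\ \frac{24}4\,b(y_*)\,\frac{D^4}{\prod\ell_i}\cdot\frac1{6|D|}=b(y_*)\frac{|D|^3}{\prod\ell_i}.$$

The term $R_\tau$ is bounded, so shrinking the support of $\chi$ proves item 2.

For item 3, the bound $D^2\le C\prod\ell_i$ and (6) give $\mathfrak m_\tau\le C\int b\det\nabla^2\varphi_\tau\,dy$. Monge–Ampère measures converge weakly under locally uniform convergence of convex functions [18, Ch. 1]. With $\varphi=\frac\Lambda2|z|^2-u$, it follows that

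$$0\le F''''(\{0\})\le C\,\big|\partial\varphi(\{0\}\times\operatorname{supp}b)\big|.$$

Here

$$\partial\varphi(0,y)=\Lambda(0,y)-\operatorname{conv}\{(a,w)(\theta):\theta\text{ is a minimizer}\}.$$

Since $\varphi(0,\cdot)$ is strictly convex, the last two components of a subgradient determine $y$. By hypothesis, $a$ is an affine function of $w$ on the minimizers, so those components also determine the first one. The compact set $\partial\varphi(\{0\}\times\operatorname{supp}b)$ thus meets each line parallel to the first axis at most once. It is null by Fubini's theorem. ∎

### A.5 Proof of Theorem 3.2

Fix $x_0$. Cover $\mathcal M$ by finitely many balls from Lemma A.1 and one small ball around $x_0$, on which the kernel is smooth for $x$ near $x_0$. Take a subordinate partition of unity, and absorb the volume density into the weight.

Along curves near $x_0$, the function $-Kb$ is then a smooth function plus finitely many functions $F$ as in Lemma A.3. Applying the lemma to coordinate lines and polarizing gives (4). The chain rule gives

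$$(f\circ\sigma)''''=\frac{\varepsilon}{Kb\circ\sigma}\,(-Kb\circ\sigma)''''+O(1),$$

which proves the one-sided bound. In a chart, every $\partial_\xi^4f$ is therefore a measure. By polarization, so is every fourth derivative. This proves (a).

For (b), note that the bound in Lemma A.3(2) is linear in the weight and invariant under changes of the coordinate $y$. In an orthonormal basis, Lemma A.1(2) gives

$$|D|=\Phi'(d)^3\,|\langle\mathbf n,\xi\rangle|,\qquad\prod\ell_i=\Phi'(d)^8\prod\lambda_i,\qquad d=d(x,y).$$

Sum over the partition of unity and use $\Phi'(d)=d\,k(x,y)/\varepsilon$. This gives (3).

For (c), taking $\xi=\mathbf n$ in (3) shows that $f$ is not $C^3$ near any point of $\mathcal S$. Conversely, suppose $O\cap\mathcal S=\emptyset$, and fix a direction $\xi$ in a chart. By Lemma A.3(3), $\partial_\xi^3f$ exists and is continuous along each line in direction $\xi$ within $O$. Let

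$$G_t(x)=t^{-3}\big[f(x+3t\xi)-3f(x+2t\xi)+3f(x+t\xi)-f(x)\big].$$

This is an average of $\partial_\xi^3f$ over the interval from $x$ to $x+3t\xi$. By (a), for small $t>0$,

$$G_{-t}(x)-Ct\le\partial_\xi^3f(x)\le G_t(x)+Ct.$$

Both bounds are continuous in $x$ and converge pointwise to $\partial_\xi^3f$ as $t\to0$. So $\partial_\xi^3f$ is both upper and lower semicontinuous. Polarization gives $f\in C^3(O)$. ∎

## Appendix B. Crossed quadruples

We attach a sign to each vertex of the cut locus. An edge joining opposite signs must exist, and it cannot disappear without a crossed quadruple. Yet it must disappear when the base point travels far enough.

### B.1 Spokes and tiles

Let $\mathcal M$ be as in Theorem 3.3. Its universal cover is a plane, which we orient, and the deck group $\Gamma$ acts freely on it.

Call $\beta\in\Gamma$ *escaping* if $x\mapsto d(x,\beta x)$ is unbounded. This does not depend on the metric. Comparison with a constant-curvature metric shows that every $\beta\ne1$ is escaping if $\chi(\mathcal M)<0$. On the Klein bottle, every orientation-reversing $\beta$ is escaping.

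For $x,y\in\widetilde{\mathcal M}$, let $A(x,y)$ be the set of $\gamma\in\Gamma$ that minimize $d(\gamma x,y)$. A segment from such a point $\gamma x$ to $y$ is a *spoke* with *label* $\gamma$. Spokes are exactly the lifts ending at $y$ of segments in $\mathcal M$. We regard the initial direction $p$ as a vector at $x$, using $\gamma^{-1}$.

Three spokes with distinct labels form a *positive* triple if their directions $p$ and $q$ have the same cyclic order, and a *negative* triple otherwise. Call $x$ *uncrossed* if, for every $y$, no four spokes with distinct labels project to a crossed quadruple.

We will repeatedly use one compactness fact. Spokes with bounded endpoints subconverge to spokes with the same labels. Distinct labels force distinct limiting directions at both ends, so cyclic orders pass to the limit. The same holds when the metric varies in a smoothly convergent sequence.

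Until Section B.4, assume that the metric is real analytic. Myers [12] shows that the cut locus of a point is then a finite graph whose complement is an open disc. When this graph is not a single point, the map from initial directions to cut points traverses the boundary of the disc once, and exactly one segment arrives in each sector at each point of the graph.

Prune the trees from the cut locus of the projection of $x$, and suppress vertices of degree two. The remaining graph has all degrees at least three, and its complement is still a disc. Its lift divides the plane into polygonal tiles $\gamma P$, with $y\in\gamma P$ exactly when $\gamma\in A(x,y)$.

The boundary of $P$ is the circle of initial directions with finitely many disjoint arcs collapsed. Hence the cyclic order of the directions $p$ is the order of the corresponding corners along $\partial P$. The cyclic order of the directions $q$ is the order of the corners around $y$.

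**Lemma B.1.** *The corners at a vertex belong to distinct tiles. Two distinct tiles meet in one edge, in one vertex, or not at all.*

*Proof.* The dual cell decomposition is $\Gamma$-invariant, has vertex set $\Gamma x$, and has at least three sides on each face. These properties survive the addition of one orbit of diagonals. It therefore suffices to show that a decomposition with these properties has no loops or double edges.

Suppose a loop or double edge forms a Jordan curve $J$ through $x$. If a vertex $\gamma x$ lies inside $J$, then $\gamma J$ lies in the closed disc bounded by $J$, since all its edges are incident to $\gamma x$. So $\gamma$ maps this disc into itself and has a fixed point by Brouwer's theorem, which is impossible.

Thus no vertex lies inside any such $J$. An innermost one then bounds a face with at most two sides, a contradiction. ∎

If $x$ is uncrossed, all triples at a vertex have the same sign. Indeed, the four triples of an uncrossed quadruple have the same sign, and any two triples are linked by single replacements. We call this the sign of the vertex, and call an edge *mixed* if its endpoints have opposite signs.

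On an edge $P\cap\beta P$, interior points have $A=\{1,\beta\}$. At one endpoint, the corners labelled $(1,\beta,\gamma)$ are in counterclockwise order for every third label $\gamma$. At the other endpoint they are in clockwise order. We call these the *left* and *right* endpoints.

### B.2 Mixed edges persist

**Lemma B.2.** *Let $(x_t)_{t\in[0,1]}$ be a path of uncrossed points. If $P\cap\beta P$ is a mixed edge at $t=0$, then it is a mixed edge for every $t$. In particular, $d(x_t,\beta x_t)\le2\operatorname{diam}\mathcal M$ throughout.*

*Proof.* We show that the set of times at which it is a mixed edge is closed and open.

Along a convergent sequence of such times, the endpoints subconverge to points of $P\cap\beta P$ carrying a positive and a negative triple. The two limits are distinct, because the limiting base point is uncrossed. By Lemma B.1 they are the endpoints of an edge, which is mixed.

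For openness, fix such a time $t$, and take a short arc crossing the interior of the edge. Along this arc $A\subset\{1,\beta\}$, and $d(x_t,\cdot)-d(\beta x_t,\cdot)$ changes sign. Both properties persist for $t'$ near $t$. So some point has $A=\{1,\beta\}$ at time $t'$, and the two tiles still share an edge.

By compactness, as $t'\to t$ its left and right endpoints converge to the left and right endpoints at time $t$, and eventually have the same signs. The edge is therefore still mixed. ∎

### B.3 Mixed edges exist

**Lemma B.3.** *If $x$ is uncrossed, then $P\cap\beta P$ is a mixed edge for some escaping $\beta$.*

*Proof.* Let the pruned cut locus have $V$ vertices and $E$ edges, so that $\chi(\mathcal M)=V-E+1$. Number the corners of $P$ counterclockwise by $\mathbb Z/2E$, and let side $i$ join corners $i$ and $i+1$.

The lifted graph is connected, and $\Gamma$ preserves mixedness. So when $\chi(\mathcal M)<0$, it suffices to show that both signs occur.

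*Nonorientable surfaces with $\chi<0$.* An orientation-reversing deck transformation preserves the directions $p$ at a vertex and reverses the order of the directions $q$. So both signs occur.

*Orientable surfaces with $\chi<0$.* Let $\iota$ be the involution pairing the sides. The cycles of $\varsigma(i)=\iota(i)+1$ list the corners around the vertices, all in the same rotational sense. Write $\{n\}$ for the residue of $n$ in $\{0,\dots,2E-1\}$.

Each pair of sides contributes $2E$ to $\sum_i\{\iota(i)-i\}$. Since $\varsigma$ has no fixed point,

$$\frac1{2E}\sum_i\{\varsigma(i)-i\}=E+1.$$

A cycle of length $n$ contributes $1$ to the left side if it is cyclically increasing, and $n-1$ if it is cyclically decreasing. If all vertices had the same sign, all cycles would be of one of these two types. Then $V=E+1$ or $2E-V=E+1$, so $\chi=2$ or $\chi=0$, a contradiction.

*The Klein bottle.* Here $E=V+1$ and $2E\ge3V$, so $(V,E)$ is $(1,2)$ or $(2,3)$. The side pairings generate $\Gamma$, so one of them, $\beta$, reverses orientation. After renumbering, it identifies corner $0$ with $j$ and corner $1$ with $j+1$, where $1\le j\le E$.

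Choose a third corner $r$ at the first endpoint and a third corner $r'$ at the second. The orders of the directions $q$ are opposite at the two endpoints. So the edge is mixed exactly when $(0,j,r)$ and $(1,j+1,r')$ have the same cyclic orientation.

If $V=1$, all corners belong to one vertex, and we take $r'=r+1$. If $V=2$, then $P$ is a hexagon and each vertex has three corners. There are three cases.

* If $j=1$, the triples are $(0,1,2)$ and $(1,2,0)$, which have the same orientation.
* If $j=2$, then $\{r,r'\}=\{4,5\}$, and both triples are increasing.
* If $j=3$, the vertex containing corner $0$ is $\{0,2,3\}$ or $\{0,3,5\}$. In either case exactly one side has both ends at this vertex. That is impossible, since sides are paired.

So the edge is mixed, and $\beta$ is escaping. ∎

### B.4 Proof of Theorem 3.3

Now let the metric be smooth. Suppose that the path component of $x_0$ in $\widetilde{\mathcal M}\setminus\widetilde{\mathcal S}_\times$ is dense. Put $R=2\operatorname{diam}\mathcal M+1$, and let $B$ be the finite set of escaping $\beta$ with $d(x_0,\beta x_0)\le R$.

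By density, some path $(x_t)$ from $x_0$ avoids $\widetilde{\mathcal S}_\times$ and visits, for each $\beta\in B$, a point with $d(x_t,\beta x_t)>R$.

Approximate the metric in $C^\infty$ by real-analytic metrics, which is possible by the analytic embedding theorem [19]. Suppose the whole path were uncrossed for a sufficiently close approximation. Lemmas B.3 and B.2 would give an escaping $\beta$ with $d(x_t,\beta x_t)\le R$ for all $t$, in the original metric. Then $\beta\in B$, contradicting the choice of the path.

So, for every close approximation, some $x_t$ has a crossed quadruple of spokes with distinct labels. Translate so that one label is $1$, and apply the compactness fact. The limit is a crossed quadruple for the original metric, starting on the path. This is a contradiction.

Finally, an $\mathcal H^1$-null subset of the plane has dense, path-connected complement: almost every circular arc between two points of the complement avoids it. Hence $\mathcal H^1(\mathcal S_\times)>0$. ∎

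## Appendix C. Proof of Proposition 3.4

Assume that $T_t$ is $C^2$. Let $v=-t\nabla f$, which is $C^{1,1}$ by Theorem 3.2, and let $\phi_r$ be its flow. The open set $N=\{|v|<\operatorname{inj}\mathcal M\}$ is disjoint from $\mathcal S$, because $v(x)=\log_xT_t(x)$ is $C^2$ there.

**Step 1: every defect at $x$ is orthogonal to $v(x)$.** Assume $v_0=v(x)\ne0$. In a chart, let $\sigma(s)=x+sv_0$ and $\zeta(s)=-t\,df_{\sigma(s)}$. Choose a smooth function $\psi$ whose gradient at $T_t(x)$ is the terminal velocity of $r\mapsto\exp_x(rv_0)$, $r\in[0,1]$. Put $L(s,\zeta)=\psi(\exp_{\sigma(s)}\zeta^\sharp)$.

By the Gauss lemma, $\partial_\zeta L(0,\zeta(0))$ is evaluation of a covector on $v_0$. Therefore

$$(\psi\circ T_t\circ\sigma)'(s)=\partial_sL(s,\zeta(s))+\big[\partial_\zeta L(s,\zeta(s))-\partial_\zeta L(0,\zeta(0))\big]\zeta'(s)-t\,(f\circ\sigma)''(s).$$

The left side and the first term on the right are $C^1$. The second term is a $C^1$ function vanishing at $0$ times a continuous function, so it is differentiable at $0$. Hence $(f\circ\sigma)''$ is differentiable at $0$, and (3) forces $\langle\mathbf n,v_0\rangle=0$.

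**Step 2: almost every flow line avoids $\mathcal S$.** We use the following theorem [15]. For a semiconcave function on an open subset of $\mathbb R^4$, the points where the superdifferential has dimension at least three are covered by countably many Lipschitz curves and an $\mathcal H^1$-null set.

The distance $d$ is locally semiconcave off the diagonal, and $(-p,q)$ is a supergradient for each segment. A quadruple with $\mathbf n\ne0$ gives four affinely independent supergradients. So the theorem applies to the pairs $(x,y)$ joined by such quadruples.

Let $(x(s),y(s))$ be one of the covering curves. At almost every $s$, both the curve and $d(x(s),y(s))$ are differentiable. Using the supergradient inequality in both directions of $s$ gives, for every segment from $x(s)$ to $y(s)$,

$$\tfrac d{ds}\,d(x(s),y(s))=-\langle p,\dot x\rangle+\langle q,\dot y\rangle.$$

If there is a quadruple with $\mathbf n\neq0$, multiply by $\lambda_i$ and sum to get $\langle\mathbf n,\dot x\rangle=0$. By Step 1, $\dot x$ and $v$ are then linearly dependent.

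The locally Lipschitz map $(r,s)\mapsto\phi_r(x(s))$ thus has zero Jacobian at almost all such parameters, and their image is null by the area formula. An $\mathcal H^1$-null set also sweeps out zero area under the flow. So the flow lines meeting $\mathcal S$ form a null set.

**Step 3: connecting flow lines.** Lift the flow to $\widetilde{\mathcal M}$, and let $G$ be the set of points whose flow line avoids $\widetilde{\mathcal S}$. By Step 2, $G$ is dense.

Since $f$ is bounded and decreases along the flow at rate $|v|^2/t$, every flow line enters $\widetilde N$. So every point has a connected open neighborhood $U$ with $\phi_r(U)\subset\widetilde N$ for some $r$. Any two points of $G\cap U$ are joined by a path avoiding $\widetilde{\mathcal S}$: flow for time $r$, move within $\phi_r(U)$, and flow back.

Because $\widetilde{\mathcal M}$ is connected and $G$ is dense, chaining these neighborhoods puts all of $G$ in one path component of $\widetilde{\mathcal M}\setminus\widetilde{\mathcal S}$. That component is dense. ∎
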